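# DISCRETIZATION-INDEPENDENT ITERATION BOUNDS FOR THE ADAPTIVE REGULARIZED SELF-CONSISTENT FIELD METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive regularized self-consistent field (SCF) method of Wen, Milzarek, Ulbrich and Zhang drives the Kohn-Sham (KS) residual to zero on each fixed discretization. For a fixed number of orbitals, we bound the number of its iterations with residual above $\epsilon$ independently of the numbers of basis functions and grid points. We assume uniform Sobolev-type inequalities, a bounded initial energy, a relative accuracy in the subproblems and a positive lower bound on the regularization parameter. For regularization of order $\nu\in[2,3]$, with an exact and $(\nu-2)$-Hölder continuous Hessian if $\nu>2$, the bound is $O(\epsilon^{-\nu/(\nu-1)})$. This covers Dirac exchange for $\nu\le 8/3$. If, in addition, the cell volume is bounded and the exchange-correlation function is smooth on a fixed closed half-line containing the densities of the iterates, the bound drops to $O(\epsilon^{-1/(\nu-1)-\delta})$ for every $\delta>0$. For cubic regularization this replaces the exponent $3/2$ by $1/2+\delta$, without any gap or nondegeneracy condition. Within the class of discretizations considered, the second exponent is sharp up to $\delta$, and the first is sharp for Dirac exchange when $\nu\le8/3$.

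**Key words.** Kohn-Sham total energy minimization, Orthogonality constraints, Regularized SCF, Iteration complexity, Mesh independence

**AMS subject classifications.** 65K10, 65N25, 90C26, 90C30, 90C60

## 1. Introduction.

Kohn-Sham density functional theory describes the ground state of a molecule or a solid through the minimization of a nonconvex energy over orthonormal orbitals. Accurate calculations use far more basis functions than orbitals. A convergence guarantee for this problem is therefore most informative when it survives refinement of the discretization.

The standard solver is the SCF iteration, which may diverge; see [5] for a local analysis of its damped form. Wen, Milzarek, Ulbrich and Zhang [20] stabilized it by an adaptive proximal term and accelerated it by the exact Hessian. Their main result [20, Theorem 4.9 and Corollary 4.10] is that the residual tends to zero. It gives no rate, and its proof uses the dimension and the norm of the Hamiltonian. It also assumes a Lipschitz continuous Hamiltonian, which excludes the Dirac exchange of the local density approximation.

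Much more is now known for a fixed discretization. The method was extended to general manifolds, with a local superlinear rate, in [13]. Cubic regularization finds an $\epsilon$-stationary point in $O(\epsilon^{-3/2})$ iterations on manifolds [1] and on general feasible sets [7]. For an $\alpha$-Hölder continuous Hessian the exponent is $(2+\alpha)/(1+\alpha)$ [23]. The constants in these bounds contain Lipschitz or Hölder constants in the Frobenius norm, which grow under refinement. Function space formulations, such as [2, 9], avoid this norm, but no dimension-free bound for general functions with Lipschitz Hessian has an exponent below $3/2$ [6]. For a single function one has $o(\epsilon^{-3/2})$ [10]. The Łojasiewicz inequality gives convergence of the iterates and faster rates [14, 24], and it has recently been applied to the local density approximation [17]. These last results depend on the individual discrete problem.

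Here we keep the models, the Frobenius regularization and the residual of [20], and we count all iterations whose residual exceeds $\epsilon$. We suppose that the discretization satisfies uniform Sobolev-type inequalities, as planewaves and finite differences do. We also suppose that the initial energy is bounded and that the model is accurate to the order $\nu$ of the regularization. Theorem 4.10 then gives two bounds that are independent of the size of the discretization. The first has exponent $\nu/(\nu-1)$, which is $8/5$ for Dirac exchange with $\nu=8/3$. The second has exponent $1/(\nu-1)+\delta$, which is $1/2+\delta$ for cubic regularization. It needs a bounded cell and an exchange-correlation function that is smooth at the densities that occur. This last condition cannot be dropped: Theorem 5.3 shows that $8/5$ is optimal for Dirac exchange in our class of discretizations, although the exponent is at most $3/5$ on each fixed one.

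The results have three limitations. They concern outer iterations. They require more from the subproblem solver than the Cauchy decrease of [20], together with a lower bound on the regularization parameter. Finally, the constant in the second bound may grow very quickly with the number of orbitals and the volume.

Several tools are borrowed. The subproblem conditions are of the type used in [4]. The covering of near-critical values is Yomdin's [22], and we prove the version we need by the curve selection argument of Kurdyka [15]. The spectral reduction is a Lyapunov-Schmidt reduction in the style of Amann [3]; see [16, 19] for Sard theorems in infinite dimension. The lower bound uses a variant of Nesterov's Chebyshev-Rosenbrock function [11].

Section 2 describes the discrete problem and the ideas behind the analysis, and Section 3 states the method. The upper bounds are proved in Section 4 and the lower bounds in Section 5.

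**1.1. Notation.** Complex matrices form a real Euclidean space with $\langle X,Y\rangle:=\Re\operatorname{tr}(X^*Y)$ and Frobenius norm $\|X\|$. All derivatives refer to this structure. We write $\operatorname{sym}(Y):=(Y+Y^*)/2$ and $\mathcal M:=\{X\in\mathbb C^{n\times p}:X^*X=I\}$. The gradient of a function $\varphi$ on $\mathcal M$ is
$$\operatorname{grad}\varphi(X)=\nabla\varphi(X)-X\operatorname{sym}(X^*\nabla\varphi(X)),$$
the orthogonal projection of $\nabla\varphi(X)$ onto the tangent space. For $A\succeq I$ we set $\|X\|_A:=\langle X,AX\rangle^{1/2}$.

## 2. Background and Motivation.

**2.1. The Discretized Kohn-Sham Energy.** The columns of $X\in\mathcal M$ hold the coefficients of $p$ orbitals. A matrix $F\in\mathbb C^{n_g\times n}$ maps coefficients to values at $n_g$ grid points, and $X(j)\in\mathbb C^p$ denotes the $j$-th row of $FX$. The grid points carry weights $\omega_j>0$. We put $\Omega:=\operatorname{diag}(\omega)$ and call $|\omega|:=\sum_j\omega_j$ the volume. For a grid function $f$, let
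$$\|f\|_s:=\Big(\sum_j\omega_j|f(j)|^s\Big)^{1/s},\qquad \|f\|_\infty:=\max_j|f(j)|,$$
and let $\|X\|_s$ be the norm of $j\mapsto X(j)$. With the density $\rho(X)_j:=|X(j)|^2$, the problem is to minimize
$$E(X):=\tfrac12\langle X,AX\rangle+\Phi(X),\qquad \Phi(X):=\tfrac14\rho^\top\Omega K\rho+\tfrac12\sum_j\omega_j\,g(\rho_j)\tag{2.1}$$
over $\mathcal M$. The Hermitian matrix $A$ contains the kinetic and the local and nonlocal ionic terms. The real matrix $K$ produces the Hartree potential, and $g$ is the exchange-correlation function. The formulation of [20] has $F=I$ and $\omega_j=1$. The weights make the scaling with the mesh explicit.

We have $\nabla E(X)=H(X)X$ with
$$H(X):=A+F^*\Omega\operatorname{diag}\big(K\rho+g'(\rho)\big)F .$$
The KS residual is
$$R(X):=\operatorname{grad}E(X)=H(X)X-X\Lambda(X),\qquad\Lambda(X):=X^*H(X)X .$$
The stationarity measure of [20] is $W:=\nabla E(X)X^*-X\nabla E(X)^*$. Since $W=RX^*-XR^*$ and $X^*R=0$, we have $\|W\|=\sqrt2\,\|R\|$.

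**2.2. Motivation.** The models of [20] reproduce both the term $\langle X,AX\rangle$ and the constraint exactly. Their error thus involves only $\Phi$, which is of lower order than $A$. We will see that the predicted decrease controls the step in the norm $\|\cdot\|_A$, even though only its Frobenius norm is penalized. This removes the mesh from the analysis of a single step.

The usual complexity argument divides the whole range of the energy by the decrease per step. However, an iterate with a small residual has a near-critical energy, and such energies may fill only a small part of that range. The near-critical points lie close to a manifold whose dimension does not grow with $n$. When $g$ is smooth, this lowers the exponent by almost one.

## 3. The Regularized SCF Method.

**3.1. The Subproblems.** Fix $\nu\in[2,3]$. Given $X_k\in\mathcal M$, $\tau_k>0$ and a self-adjoint real-linear operator $B_k$, write $S=Z-X_k$ and define
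$$q_k(Z):=\langle\nabla E(X_k),S\rangle+\tfrac12\langle S,(A+B_k)S\rangle,\qquad m_k(Z):=q_k(Z)+\frac{\tau_k}{\nu}\|S\|^\nu .$$
The choice $B_k=H(X_k)-A$ gives the SCF model of [20], and $B_k=\nabla^2\Phi(X_k)$ gives its Newton model. Adding a multiple of $I$ to $A$ changes $E$ by a constant on $\mathcal M$ and leaves $m_k$ unchanged there.

Fix $\theta>0$. A trial point $Z_k\in\mathcal M$ with step $S_k:=Z_k-X_k\ne0$ has to satisfy
$$m_k(Z_k)\le-\frac{\theta\tau_k}{\nu}\|S_k\|^\nu,\qquad\|\operatorname{grad}m_k(Z_k)\|\le2\theta\tau_k\|S_k\|^{\nu-1}.\tag{3.1}$$
For $\nu=2$, the second inequality resembles the stopping test in the experiments of [20].

No global minimization is needed. If $R(X_k)\neq0$, apply a monotone feasible method that drives the gradient to zero, such as the one in [21], to $\tilde m:=m_k+\frac{\theta\tau_k}{\nu}\|S\|^\nu$, starting at $X_k$. After the first step, $\tilde m$ stays below a negative number, so $\|S\|$ stays away from zero. After finitely many steps $\|\operatorname{grad}\tilde m\|\le\theta\tau_k\|S\|^{\nu-1}$, and then (3.1) holds.

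**3.2. The Framework.** We write $R_k:=R(X_k)$, and $W_k$ for the corresponding matrix $W$.

**Algorithm 1: Adaptive Regularized SCF**

- **S0** Choose $X_0\in\mathcal M$, $\nu\in[2,3]$, $\theta>0$, $0<\eta_1\le\eta_2<1$, $1<\gamma_1\le\gamma_2$ and $\tau_0\ge\tau_{\min}>0$. For $k=0,1,\dots$, repeat S1–S4 as long as $R_k\ne0$.
- **S1** Choose $B_k$ and compute $Z_k$ satisfying (3.1).
- **S2** Set $\varrho_k:=(E(Z_k)-E(X_k))/m_k(Z_k)$.
- **S3** If $\varrho_k\ge\eta_1$, call the iteration successful and set $X_{k+1}:=Z_k$. Otherwise set $X_{k+1}:=X_k$.
- **S4** Choose $\tau_{k+1}$ in $[\tau_{\min},\tau_k]$ if $\varrho_k>\eta_2$, in $[\tau_k,\gamma_1\tau_k]$ if $\eta_1\le\varrho_k\le\eta_2$, and in $[\gamma_1\tau_k,\gamma_2\tau_k]$ otherwise.

Compared with [20, Algorithm 2], condition (3.1) replaces the Cauchy condition, $\tau_{\min}$ is added, and noninteger $\nu$ is allowed. The energies $E(X_k)$ are nonincreasing. We denote the set of successful iterations by $\mathcal S$ and study
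$$\mathcal N(\epsilon):=\#\{k\ge0:\|R_k\|>\epsilon\}.$$
This number also bounds the first index at which the residual is at most $\epsilon$.

## 4. Convergence Theory.

**4.1. Analysis of the Trial Point.** Let $G(x):=\frac12g(|x|^2)$ for $x\in\mathbb C^p$.

ASSUMPTION 4.1. *There are constants $\kappa,\kappa_B\ge1$ such that $E(X_0)\le\kappa$ and the following hold.*

*(A1) We have $A\succeq I$, and $\Omega K$ is symmetric positive semidefinite. For all $u\in\mathbb C^n$ and $f\in\mathbb R^{n_g}$,*
$$\kappa^{-1}\|u\|\le\|u\|_2\le\kappa\|u\|,\qquad\|u\|_\infty\le\kappa\|u\|^{1/4}\|Au\|^{3/4},\qquad\|Kf\|_\infty\le\kappa(\|f\|_1+\|f\|_2).$$

*(A2) We have $g\in C^1[0,\infty)$, $g(0)=0$ and $|\nabla G(x)-\nabla G(y)|\le\kappa(1+|x|+|y|)^{2/3}|x-y|$ for all $x,y$.*

*(A3) If $\nu=2$, then $\|B_kS\|\le\kappa_B\|S\|_A$ for all $S$. If $\nu>2$, then $G\in C^2$, $B_k=\nabla^2\Phi(X_k)$ and*
$$\|\nabla^2G(x+s)-\nabla^2G(x)\|\le\kappa(|s|^{\nu-2}+|s|)\quad\text{for all } s\in\mathbb C^p \text{ and all } x=X_k(j).\tag{4.1}$$

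LEMMA 4.2. *(i) Consider a uniform grid on a periodic cube of side $\ell\ge1$. Let $L$ be the planewave or second-order finite difference discretization of $-\Delta$, and let $K=4\pi L^\dagger$ on the grid. Let $A=\frac12L+V+(c_V+1)I$, where $V$ is Hermitian with spectral norm at most $c_V$. Then (A1) holds with $\kappa$ depending only on $c_V$.*

*(ii) The Dirac function $g(t)=-c_xt^{4/3}$ satisfies (A2), and it satisfies (4.1) for $\nu\le8/3$. It satisfies (4.1) for all $\nu\le3$ if $\rho(X_k)\ge\rho_0>0$ for all $k$. The shifted function $-c_x[(t+t_0)^{4/3}-t_0^{4/3}]$ with $t_0>0$ satisfies (A2) and (4.1) for all $\nu\le3$. Here $\kappa$ depends on $c_x$, $\rho_0$ and $t_0$.*

*Proof.* (i) The modes $\ell^{-3/2}e^{i\xi\cdot x}$, with $\xi\in(2\pi/\ell)\mathbb Z^3$ in the Brillouin zone of the grid, are orthonormal. They diagonalize $L$ with eigenvalues at least $c|\xi|^2$. For $r\ge1$,
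$$\ell^{-3}\sum_{|\xi|\le r}1\le Cr^3,\qquad\ell^{-3}\sum_{|\xi|>r}|\xi|^{-4}\le Cr^{-1},\qquad\ell^{-3}\sum_{0<|\xi|\le1}|\xi|^{-2}\le C .$$
The Cauchy-Schwarz inequality gives $\|u\|_\infty\le C(r^{3/2}\|u\|+r^{-1/2}\|(I+L)u\|)$. Take $r^2=\|(I+L)u\|/\|u\|$ and use $\|(I+L)u\|\le C\|Au\|$. In $Kf$, the modes with $|\xi|\le1$ contribute at most $C\|f\|_1$, and the others at most $C\|f\|_2$.

(ii) For the Dirac function, $\nabla^2G$ is homogeneous of degree $2/3$ and smooth away from zero. Hence it is globally $2/3$-Hölder continuous, and Lipschitz continuous away from any ball around zero. For the shifted function, the second derivatives of $G$ are $O((1+|x|)^{2/3})$ and the third derivatives are bounded. ∎

For the rest of this subsection Assumption 4.1 is in force. The letters $C$ and $c$ denote positive constants that depend only on $p$, $\kappa$, $\kappa_B$ and the scalar parameters in S0. Further dependence is shown by a subscript.

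LEMMA 4.3. *The following estimates hold.*

*(i) $\|X\|_\infty\le\kappa\|X\|^{1/4}\|AX\|^{3/4}$, and $\|X\|_s\le C\|X\|_A$ for $2\le s\le4$.*

*(ii) $E(X)\ge\frac14\|X\|_A^2-C$ on $\mathcal M$. In particular, $\|X_k\|_A\le C$.*

*(iii) If $\|X\|_A,\|Z\|_A\le b$, then $\|\nabla\Phi(Z)-\nabla\Phi(X)\|\le C_b\|Z-X\|_A$ and $\|\nabla\Phi(X)\|\le C_b$.*

*(iv) $\|B_kS\|\le C\|S\|_A$ for all $S$. If $\|S\|_A\le b$, then*
$$\|\nabla\Phi(X_k+S)-\nabla\Phi(X_k)-B_kS\|\le C_b\|S\|_A^{\nu-1}.$$

*Proof.* (i) For the first bound, apply (A1) to $Xv$, where the unit vector $v$ satisfies $|X(j)v|=|X(j)|$. Next, write $X=\sum_{i\ge0}X^{(i)}$, where $X^{(i)}$ belongs to the eigenvalues of $A$ in $[2^i,2^{i+1})$. Then
$$\|X^{(i)}\|_4^2\le\|X^{(i)}\|_\infty\|X^{(i)}\|_2\le C2^{3i/4}\|X^{(i)}\|^2\le C2^{-i/4}\|X\|_A^2 .$$
Summing the square roots proves the case $s=4$. The case $s=2$ follows from (A1), and the remaining cases from Hölder's inequality.

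(ii) By (A2), $|G(x)|\le\kappa(|x|^2+|x|^{8/3})$. Moreover, $\|X\|_{8/3}^{8/3}\le\|X\|_2^{4/3}\|X\|_4^{4/3}\le C\|X\|_A^{4/3}$ on $\mathcal M$. The Hartree term is nonnegative, so Young's inequality gives the claim.

(iii) By duality, $\|F^*\Omega Y\|\le\kappa\|Y\|_2$ for every grid function $Y$. The Hartree part of $\nabla\Phi(X)$ is $\mathcal T(X,X,X)$, where
$$\mathcal T(U,V,Y):=F^*\Omega\operatorname{diag}(K\sigma)FY,\qquad\sigma_j:=\langle U(j),V(j)\rangle .$$
This map is trilinear. By (A1) and (i),
$$\|\mathcal T(U,V,Y)\|\le C(\|U\|_2\|V\|_2+\|U\|_4\|V\|_4)\|Y\|_2\le C\|U\|_A\|V\|_A\|Y\|_A.\tag{4.2}$$
With $S=Z-X$, condition (A2) bounds the change in the exchange-correlation part by $C\|S\|_2+C(\|X\|_4+\|Z\|_4)\|S\|_4$. This proves the first estimate. The second follows because $\nabla\Phi(0)=0$.

(iv) For $\nu=2$, use (A3) and (iii). For $\nu>2$, the bound on $B_k$ follows from (iii) by taking difference quotients. By (4.2), the Hartree remainder is at most $C_b\|S\|_A^2$. By (4.1), the other remainder is at most $C(\|S\|_{2\nu-2}^{\nu-1}+\|S\|_4^2)$. Now use (i) and $\|S\|_A^2\le C_b\|S\|_A^{\nu-1}$. ∎

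Since $|g'(|x|^2)|\le\kappa(1+|x|)$, the estimates in (iii) also apply to $B_k=H(X_k)-A$. Thus for $\nu=2$ the SCF model satisfies (A3), and so does the Newton model when $G\in C^2$. In both cases $\kappa_B$ depends only on $p$ and $\kappa$.

The next lemma is the reason why the Frobenius regularization suffices. Its constants do not depend on $\tau_k$.

LEMMA 4.4. *The predicted decrease $\Delta_k:=-m_k(Z_k)>0$ satisfies*
$$\Delta_k\le C,\qquad\tau_k\|S_k\|^\nu\le C\Delta_k,\qquad\|S_k\|_A\le C\Delta_k^{1/\nu}.$$

*Proof.* We drop the index $k$. The second estimate is part of (3.1). We have
$$q(Z)=\tfrac12\|Z\|_A^2-\tfrac12\|X\|_A^2+\langle\nabla\Phi(X),S\rangle+\tfrac12\langle S,BS\rangle .$$
Since $\|S\|\le2\sqrt p$, Lemma 4.3 gives $q(Z)\ge\frac12\|Z\|_A^2-C\|Z\|_A-C$. As $q(Z)\le-\Delta<0$, it follows that $\|Z\|_A\le C$ and $\Delta\le C$. Furthermore, (3.1) implies
$$-q(Z)\le C\Delta,\qquad\|\operatorname{grad}q(Z)\|\le(2\theta+1)\tau\|S\|^{\nu-1}.\tag{4.3}$$

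Write $\nabla q(Z)=AZ+\nabla\Phi(X)+BS=\operatorname{grad}q(Z)+Z\Gamma$ with $\Gamma=\operatorname{sym}(Z^*\nabla q(Z))$. Because $\|Z^*AZ\|\le\|Z\|_A^2$, we have $\|\Gamma\|\le C$. The identity $(Z-S)^*(Z-S)=I$ gives $\operatorname{sym}(Z^*S)=\frac12S^*S$. Hence
$$\langle\nabla q(Z),S\rangle=\langle\operatorname{grad}q(Z),S\rangle+\tfrac12\langle\Gamma,S^*S\rangle\le C\Delta+C\|S\|^2 .$$
Now expand the quadratic $q$ at $Z$ and evaluate it at $X$, where it vanishes. This yields
$$\tfrac12\|S\|_A^2=-q(Z)+\langle\nabla q(Z),S\rangle-\tfrac12\langle S,BS\rangle\le C\Delta+C\|S\|^2+C\|S\|\|S\|_A .$$
By Young's inequality, $\|S\|_A^2\le C(\Delta+\|S\|^2)$. Finally, $\|S\|^2\le C\Delta^{2/\nu}$ because $\tau\ge\tau_{\min}$, and $\Delta\le C\Delta^{2/\nu}$ because $\Delta\le C$. ∎

LEMMA 4.5. *We have $\tau_k\le C$ for all $k$, and at most $C$ consecutive iterations are unsuccessful. Moreover,*
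$$E(X_k)-E(X_{k+1})\ge c\,\|R_{k+1}\|^{\nu/(\nu-1)}\qquad\text{for all }k\in\mathcal S.\tag{4.4}$$

*Proof.* We again drop the index. Lemmas 4.3(iv) and 4.4 give
$$\begin{aligned}(1-\varrho)\Delta&=E(Z)-E(X)-m(Z)\le E(Z)-E(X)-q(Z)\\&=\int_0^1\langle\nabla\Phi(X+tS)-\nabla\Phi(X)-tBS,\,S\rangle\,dt\\&\le C\|S\|_A^{\nu-1}\|S\|\le C\tau^{-1/\nu}\Delta .\end{aligned}$$
Thus $\varrho_k>\eta_2$ whenever $\tau_k$ exceeds a constant $\tau_*$. By S4, $\tau_k\le\max\{\tau_0,\gamma_2\tau_*\}$ for all $k$. Each unsuccessful iteration multiplies $\tau_k\ge\tau_{\min}$ by at least $\gamma_1$, which proves the second claim.

Next, $\nabla E(Z)-\nabla q(Z)=\nabla\Phi(Z)-\nabla\Phi(X)-BS$. Projecting onto the tangent space at $Z$ and using (4.3), we obtain
$$\|R(Z)\|\le C\|S\|_A^{\nu-1}+C\tau\|S\|^{\nu-1}\le C\Delta^{(\nu-1)/\nu}.$$
A successful iteration decreases the energy by at least $\eta_1\Delta$, and (4.4) follows. ∎

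**4.2. Near-Critical Energies.** The sharper bound needs the following condition.

ASSUMPTION 4.6. *We have $|\omega|\le\kappa$. There is $\rho_0\ge0$ such that $g$ agrees on $[\rho_0,\infty)$ with a function in $C^\infty(\mathbb R)$, and $\rho(X_k)\ge\rho_0$ for all $k$.*

For a smooth function, such as the shifted one in Lemma 4.2, we take $\rho_0=0$, and nothing is required of the iterates. For the Dirac function, the assumption is a positive lower bound on their densities.

We use two facts from semialgebraic geometry [8, Chapters 3, 6 and 7]. First, a semialgebraic family of nonempty sets has a semialgebraic selection. Second, for a semialgebraic family of functions of one real variable, there is a number $J$ with the following property. The domain of each member splits into at most $J$ points and open intervals, and on each of these intervals the member is $C^1$ and monotone.

LEMMA 4.7. *Let $\mathcal V\subset\mathbb R^d$ be a bounded semialgebraic $C^1$ submanifold. Let $f_a(x)$ be semialgebraic in $(a,x)$ and $C^1$ in $x$. Then there is $J$ such that, for all $a$ and all $r>0$, the set*
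$$Y_{a,r}:=\{f_a(x):x\in\mathcal V,\ \|\operatorname{grad}f_a(x)\|\le r\}$$
*is covered by $J$ intervals of length $r$. Here the gradient is taken on $\mathcal V$.*

*Proof.* For $t\in Y_{a,r}$, select $x(t)\in\mathcal V$ with $f_a(x(t))=t$ and $\|\operatorname{grad}f_a(x(t))\|\le r$, semialgebraically in $(a,r,t)$. Split $Y_{a,r}$ into a uniformly bounded number of points and open intervals on which all coordinates $x_i$ are $C^1$ and monotone. On such an interval,
$$1=\langle\operatorname{grad}f_a(x(t)),x'(t)\rangle\le r\sum_i|x_i'(t)| .$$
Integration shows that its length is at most $rd\operatorname{diam}\mathcal V$. ∎

LEMMA 4.8 (Yomdin [22]). *Let $\mathcal D\subset\mathbb R^d$ be open and convex with diameter at most $b$. Let $l\ge1$, and let $f\in C^{l+1}(\mathcal D)$ satisfy $\|D^{l+1}f\|\le b$. For $0<r\le1$, the set $\{f(u):\|\nabla f(u)\|\le r\}$ is covered by $Jr^{-d/l}$ intervals of length $r$, where $J$ depends only on $d$, $l$ and $b$.*

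*Proof.* All implied constants depend only on $d$, $l$ and $b$. Cover $\mathcal D$ by $O(r^{-d/l})$ cubes of side $r^{1/l}$. For a cube $Q$ that meets $\mathcal D$, let $P$ be the Taylor polynomial of $f$ of degree $l$ at a point $u_0\in Q\cap\mathcal D$. On $Q\cap\mathcal D$ we have $|f-P|+\|\nabla f-\nabla P\|=O(r)$. Also $Q\subset u_0+(-2,2)^d$. Apply Lemma 4.7 to the family of all polynomials of degree at most $l$ on $(-2,2)^d$. It shows that $Q$ contributes $O(1)$ intervals of length $r$. ∎

Applied directly to $E$, Lemma 4.8 would involve the dimension $n$ and the norm of $A$. We now eliminate both. Define
$$\mathcal E(r):=\{E(X):X\in\mathcal M,\ E(X)\le\kappa,\ \rho(X)\ge\rho_0,\ \|R(X)\|\le r\}.$$

LEMMA 4.9. *Let Assumptions 4.1 and 4.6 hold, and let $\delta>0$. For $0<r\le1$, the set $\mathcal E(r)$ is covered by $C_\delta r^{-\delta}$ intervals of length $r$. The constant may also depend on $g$ and $\rho_0$.*

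*Proof.* In this proof all constants may depend on $g$ and $\rho_0$. Call $X$ admissible if it satisfies the conditions in the definition of $\mathcal E(r)$. For such $X$, Lemma 4.3 gives $\|\Lambda(X)\|\le\|X\|_A^2+\|\nabla\Phi(X)\|\le C$. Since $AX=R(X)+X\Lambda(X)-\nabla\Phi(X)$, there is a constant $b$ with
$$\|AX\|<b,\qquad\|\Lambda(X)\|<b .$$
We now replace $g$ by its smooth extension from $[\rho_0,\infty)$. This changes neither $E$ nor $\nabla E$ at admissible points.

For Hermitian $\Lambda$, let $\Psi(Y,\Lambda):=Y\Lambda-\nabla\Phi(Y)$. Because $|\omega|\le\kappa$, the norms $\|Y\|$, $\|Y\|_2$ and $\|Y\|_4$ are at most $C\|Y\|_\infty$. Measure $Y$ in $\|\cdot\|_\infty$, and measure $\Lambda$ and $\Psi$ in the Frobenius norm. By the first inequality in (4.2) and the smoothness of $g$, every derivative of $\Psi$ is then bounded on bounded sets, uniformly in the discretization. Choose a constant $\beta\ge b$ such that
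$$\|\Psi(Y,\Lambda)\|\le\beta,\qquad\|D_Y\Psi(Y,\Lambda)[S]\|\le\beta\|S\|_\infty$$
whenever $\|Y\|_\infty\le\kappa b+1$ and $\|\Lambda\|\le b$.

Set $M:=(2\kappa\beta)^4$. Let $\Pi$ be the spectral projector of $A$ for the eigenvalues up to $M$, and let $\Pi^\perp:=I-\Pi$. By Lemma 4.3(i),
$$\|A^{-1}U\|_\infty\le\kappa\|U\|,\qquad\|A^{-1}\Pi^\perp U\|_\infty\le\kappa M^{-1/4}\|\Pi^\perp U\|=\frac{\|\Pi^\perp U\|}{2\beta}.\tag{4.5}$$
Let $\phi_1,\dots,\phi_{n_M}$ be an orthonormal basis of the range of $\Pi$. On this range $\|u\|_\infty\le\kappa M^{3/4}\|u\|$, so $\sum_i|\phi_i(j)|^2\le\kappa^2M^{3/2}$ for each $j$. Summing with the weights $\omega_j$ gives $n_M\le\kappa^5M^{3/2}$. Therefore the convex set
$$\mathcal D:=\{u=(\xi,\Lambda):\ \xi=\Pi\xi\in\mathbb C^{n\times p},\ \Lambda=\Lambda^*,\ \|\xi\|<b,\ \|\Lambda\|<b\}$$
is open in a Euclidean space of dimension $d=2pn_M+p^2\le C$.

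For $u\in\mathcal D$, consider the map
$$\Theta_u(\zeta):=\Pi^\perp\Psi\big(A^{-1}(\xi+\zeta),\Lambda\big)$$
on the ball $\{\zeta=\Pi^\perp\zeta:\|\zeta\|\le2\beta\}$. By (4.5), $\|A^{-1}(\xi+\zeta)\|_\infty\le\kappa b+1$ there. Hence $\Theta_u$ maps this ball into the ball of radius $\beta$ and has Lipschitz constant $1/2$. It has a unique fixed point $\zeta(u)$, which is smooth in $u$ by the implicit function theorem.

By (4.5), all derivatives of $\Theta$ with respect to $(u,\zeta)$ are uniformly bounded in the Frobenius norm. Also, $I-D_\zeta\Theta$ has an inverse of norm at most 2. Differentiating $\zeta(u)=\Theta_u(\zeta(u))$ repeatedly therefore gives $\|D^l\zeta\|\le C_l$ for every $l$.

Next, define
$$\mathcal L(U,\Lambda):=\tfrac12\langle U,A^{-1}U\rangle+\Phi(A^{-1}U)-\tfrac12\langle\Lambda,U^*A^{-2}U-I\rangle,\qquad f(u):=\mathcal L(\xi+\zeta(u),\Lambda).$$
By (4.5) and $A\succeq I$, each derivative of $\mathcal L$ is uniformly bounded on the set $\|U\|\le b+2\beta$, $\|\Lambda\|\le b$. Thus $\|D^lf\|\le C_l$ on $\mathcal D$ for every $l\ge1$.

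Let $X$ be admissible, and put $u:=(\Pi AX,\Lambda(X))\in\mathcal D$ and $\zeta_X:=\Pi^\perp AX$. Then $\|\zeta_X\|\le\beta$ and $\zeta_X-\Theta_u(\zeta_X)=\Pi^\perp R(X)$. The contraction property gives $\|\zeta_X-\zeta(u)\|\le2r$. Moreover,
$$\mathcal L(AX,\Lambda(X))=E(X),\qquad\nabla\mathcal L(AX,\Lambda(X))=(A^{-1}R(X),0).$$
The derivative bounds for $\mathcal L$ and $\zeta$, together with the chain rule, now yield
$$|f(u)-E(X)|\le Cr,\qquad\|\nabla f(u)\|\le Cr .$$
It remains to apply Lemma 4.8 to $f/C$ with $l\ge d/\delta$. ∎

**4.3. Global Iteration Bounds.** We can now state the main result.

THEOREM 4.10. *Let Assumption 4.1 hold, and let $0<\epsilon\le1$.*

*(i) Every run of Algorithm 1 satisfies*
$$\mathcal N(\epsilon)\le C\,\epsilon^{-\nu/(\nu-1)},$$
*where $C$ depends only on $p$, $\kappa$, $\kappa_B$ and the scalar parameters in S0.*

*(ii) If Assumption 4.6 also holds, then for every $\delta>0$,*
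$$\mathcal N(\epsilon)\le C_\delta\,\epsilon^{-1/(\nu-1)-\delta},$$
*where $C_\delta$ depends in addition only on $g$, $\rho_0$ and $\delta$.*

*Neither constant depends on $n$, $n_g$ or $\|A\|$. The constant in (i) does not depend on the volume either.*

*Proof.* Every iterate equals $X_0$ or $X_{k+1}$ for some $k\in\mathcal S$. By Lemma 4.5, each of these points is repeated at most $C$ times. Hence
$$\mathcal N(\epsilon)\le C\big(1+\#\{k\in\mathcal S:\|R_{k+1}\|>\epsilon\}\big).\tag{4.6}$$
Summing (4.4) and using Lemma 4.3(ii), we get
$$\sum_{k\in\mathcal S}\|R_{k+1}\|^{\nu/(\nu-1)}\le C.\tag{4.7}$$
This proves (i).

For (ii), let $r=2^{-i}$ with $i\ge0$, and set $\mathcal S_r:=\{k\in\mathcal S:r/2<\|R_{k+1}\|\le r\}$. The numbers $E(X_{k+1})$ with $k\in\mathcal S_r$ belong to $\mathcal E(r)$. If $k<k'$ are both in $\mathcal S_r$, then (4.4) gives
$$E(X_{k+1})\ge E(X_{k'})\ge E(X_{k'+1})+c\,(r/2)^{\nu/(\nu-1)} .$$
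An interval of length $r$ therefore contains at most $Cr^{-1/(\nu-1)}$ of these numbers. By Lemma 4.9,
$$\#\mathcal S_r\le C_\delta\, r^{-1/(\nu-1)-\delta}.$$
By (4.7), at most $C$ successful iterations have $\|R_{k+1}\|>1$. Sum the geometric series over $r=2^{-i}>\epsilon$ and use (4.6). ∎

COROLLARY 4.11. *Under Assumption 4.1, either $W_l=0$ for some $l$ or $\|W_k\|\to0$, and*
$$\sum_k\min\{1,\|W_k\|\}^s\le C_s$$
*for $s=\nu/(\nu-1)$. If Assumption 4.6 also holds, this is true for every $s>1/(\nu-1)$. The constants do not depend on $n$, $n_g$ or $\|A\|$.*

*Proof.* The first bound follows from (4.7) and Lemma 4.5. For the second, choose $\delta<s-1/(\nu-1)$ and sum Theorem 4.10(ii) over dyadic levels. ∎

With a smooth $g$ and a bounded volume, the quadratically regularized SCF model thus needs $O(\epsilon^{-1-\delta})$ iterations. The cubically regularized Newton model needs $O(\epsilon^{-1/2-\delta})$. For Dirac exchange with no condition on the density, the Newton model with $\nu=8/3$ needs $O(\epsilon^{-8/5})$.

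REMARK 4.12. For Dirac exchange, $E$ is semialgebraic jointly in $X$ and the data. Lemma 4.7 with $\mathcal V=\mathcal M$ can then replace Lemma 4.9. Under Assumption 4.1 alone, it gives $\mathcal N(\epsilon)\le C_{n,n_g}\epsilon^{-1/(\nu-1)}$. The next section shows that this constant cannot be chosen independently of the discretization.

## 5. Lower Bounds.

Both examples below apply to every run of Algorithm 1 from the stated initial point. They use only the inequality
$$E(X_k)-E(X_{k+1})\ge c_0\|X_{k+1}-X_k\|^\nu,\qquad c_0:=\eta_1\theta\tau_{\min}/\nu,\tag{5.1}$$
which follows from (3.1) and S3. We begin with the smooth case.

LEMMA 5.1. *For each $0<\epsilon\le1$ there is an instance with $g=0$, satisfying (A1), (A2), $E(X_0)\le\kappa$ and Assumption 4.6 with $\kappa=2$, on which*
$$\mathcal N(\epsilon)\ge\tfrac15\big(c_0/(4\epsilon)\big)^{1/(\nu-1)}.$$

*Proof.* Take $p=1$, $n=n_g=2$, $F=\Omega=I$, $K=0$, $A=\operatorname{diag}(1,1+4\epsilon)$ and $X_0=(1,1)^\top/\sqrt2$. For $X=(x_1,x_2)^\top\in\mathcal M$,
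$$E(X)=\tfrac12+2\epsilon|x_2|^2,\qquad\|R(X)\|=4\epsilon|x_1||x_2| .$$
The energy has Lipschitz constant $4\epsilon$ on $\mathcal M$. By (5.1), each step has length at most $(4\epsilon/c_0)^{1/(\nu-1)}$. The residual exceeds $\epsilon$ as long as $\|X-X_0\|\le1/5$. ∎

For Dirac exchange we first determine which functions the exchange energy can represent. Let $\sigma_n$ be the uniform probability measure on the unit sphere of $\mathbb C^n$. For a finite measure $\mu$ on this sphere, set
$$\mathcal C\mu(y):=\int|\xi^*y|^{8/3}\,d\mu(\xi).$$
A function is called phase invariant if it is unchanged under $y\mapsto e^{i\alpha}y$. The next lemma is a known property of cosine transforms; see [18].

LEMMA 5.2. *Let $n\ge2$. Every smooth, real, phase invariant function $\psi$ on the unit sphere of $\mathbb C^n$ equals $\mathcal C(h\sigma_n)$ for a real continuous function $h$ with $\max|h|\le C_n\|\psi\|_{C^{2n+3}}$.*

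*Proof.* Phase invariant functions are functions on $\mathbb{CP}^{n-1}$. The eigenspaces of the Laplacian on this space are irreducible and pairwise inequivalent under $U(n)$, and the $l$-th eigenvalue is of order $l^2$. The zonal functions are the Jacobi polynomials $P_l^{(n-2,0)}(2t-1)$ in $t=|\xi^*y|^2$ [12, Chapter V]. The variable $t$ has density $(n-1)(1-t)^{n-2}$.

The operator $h\mapsto\mathcal C(h\sigma_n)$ commutes with $U(n)$. It therefore acts on the $l$-th eigenspace as multiplication by
$$\lambda_l=(n-1)\int_0^1t^{4/3}(1-t)^{n-2}\frac{P_l^{(n-2,0)}(2t-1)}{P_l^{(n-2,0)}(1)}\,dt=\frac{(n-1)!\,\Gamma(7/3)}{\Gamma(l+n+4/3)}\prod_{i=0}^{l-1}\Big(\frac43-i\Big).$$
The second equality follows from Rodrigues' formula and $l$ integrations by parts. No $\lambda_l$ vanishes, and $|\lambda_l|$ is of order $l^{-n-8/3}$. The inverse operator thus maps the Sobolev space $H^{2n+3}$ boundedly into $H^n$. The latter embeds in the continuous functions, because the real dimension is $2n-2$. ∎

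THEOREM 5.3. *Let $p=1$ and $g(t)=-t^{4/3}$, and fix the scalar parameters in S0. For every $\delta>0$ there are constants $\kappa,c>0$ and a sequence $\epsilon_N\to0$ with the following property. For each large $N$ there is an instance satisfying (A1), (A2), $|\omega|\le\kappa$ and $E(X_0)\le\kappa$ on which every run has*
$$\mathcal N(\epsilon_N)\ge c\,\epsilon_N^{-\nu/(\nu-1)+\delta}.$$
*In particular, the exponent in Theorem 4.10(i) cannot be lowered for $2\le\nu\le8/3$.*

*Proof.* Fix $d\ge2$ and put $n=d+2$. Constants may depend on $d$ and $c_0$, but not on the large integer $N$. We write points of $\mathcal M$ as $y=(y_0,\dots,y_{d+1})$. For $y_0\neq0$, set
$$s:=|y_0|/s_0,\qquad z_i:=y_i/y_0,\qquad t_i:=\Re z_i\qquad(1\le i\le d),$$
where $s_0:=1/(10\sqrt d)$. On the patch
$$\mathcal U:=\{y\in\mathcal M:|s-1|<\tfrac12,\ |z_i|<3\text{ for all }i\}$$
we have $|y_{d+1}|^2\ge1/2$. With $e_i:=t_{i+1}-\sin(Nt_i)$, define
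$$f:=f^0+s^{8/3}\sum_{i=1}^{d-1}e_i^2,\qquad f^0:=\frac{t_1}{1000}+(s-1)^2+\sum_{i=1}^d(\Im z_i)^2 .$$
Finally, let $a:=N^{-19}$ and $\epsilon_N:=aN^{-d}$.

*Step 1: realizing $f$ as an exchange energy.* Choose $\chi\in C_c^\infty(\mathbb C^2)$ equal to one where both arguments have modulus at most 3. On $\mathbb C^3$ consider
$$\psi(v):=\Big|\frac{v_0}{s_0}\Big|^{8/3}\chi\Big(\frac{v_1}{v_0},\frac{v_2}{v_0}\Big)\Big(\Re\frac{v_2}{v_0}-\sin\Big(N\Re\frac{v_1}{v_0}\Big)\Big)^2,$$
extended by zero to $v_0=0$. This function is phase invariant and homogeneous of degree $8/3$. On the unit sphere it is smooth, with $C^9$ norm at most $CN^9$. By Lemma 5.2 and homogeneity, $\psi=\mathcal C(h\sigma_3)$ on $\mathbb C^3$ with $|h|\le CN^9$.

For large $N$, the measure $(N^{-9}-ah)\sigma_3$ is positive and has mass at most $2N^{-9}$. For $1\le i<d$, let $\mu_i$ be a copy of it on the unit sphere of the coordinates $(y_0,y_i,y_{i+1})$. On $\mathcal U$ we then have
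$$\sum_i\mathcal C\mu_i=N^{-9}\varphi-a\,s^{8/3}\sum_ie_i^2 .$$
Here $\varphi$ is a constant multiple of $\sum_i(|y_0|^2+|y_i|^2+|y_{i+1}|^2)^{4/3}$. It does not depend on $N$ and is smooth where $y_0\ne0$.

Multiply $N^{-9}\varphi+af^0$ by a fixed smooth function of $|y_0|$ that vanishes near zero and equals one on $\mathcal U$. By Lemma 5.2, the product equals $\mathcal C(h'\sigma_n)$ with $|h'|\le CN^{-9}$. Put
$$\bar\mu:=(2-h')\sigma_n+\sum_i\mu_i .$$
For large $N$ we have $\bar\mu\ge\sigma_n$, and the mass of $\bar\mu$ is at most 4. Since $\mathcal C\sigma_n$ is constant on $\mathcal M$, the oscillation of $\mathcal C\bar\mu$ on $\mathcal M$ is at most $CN^{-9}$. On $\mathcal U$ we have $\mathcal C\bar\mu=\text{const}-af$.

Partition the sphere into small cells and move the mass of each cell to one of its points. The kernel of $\mathcal C$ and its gradient in $y$ are uniformly continuous. A fine enough partition therefore gives a measure $\mu=\sum_j\omega_j\delta_{\xi_j}$ with
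$$\|\mathcal C\mu-\mathcal C\bar\mu\|_{C^1(\mathcal M)}\le aN^{-d},\qquad\sum_j\omega_j\xi_j\xi_j^*\succeq\frac1{2n}I .$$
Let $F$ have the rows $\xi_j^*$, and take $A=I$ and $K=0$. Then $E=\frac12-\frac12\mathcal C\mu$ on $\mathcal M$, and the stated hypotheses hold with $\kappa$ depending only on $d$. On $\mathcal U$, the function $2E/a$ differs from $f+\text{const}$ by at most $N^{-d}$ in the $C^1$ norm.

*Step 2: the residual exceeds $\epsilon_N$ on $\mathcal U$.* Vary $t_i$ while keeping $y_0$, $\Im z_i$ and the other $z_j$ fixed, and rescale $y_{d+1}$ to remain on $\mathcal M$. This motion has speed at most $C$. Hence the corresponding derivatives satisfy
$$\gamma:=\max_i|\partial_if|\le C\|\operatorname{grad}f\| .$$
With $b_i:=2s^{8/3}e_i$, these derivatives are
$$\partial_df=b_{d-1},\qquad\partial_if=b_{i-1}-N\cos(Nt_i)\,b_i\quad(1<i<d),\qquad\partial_1f=\tfrac1{1000}-N\cos(Nt_1)\,b_1 .$$
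Back substitution gives $\frac1{1000}\le\gamma(1+N+\dots+N^{d-1})$. For large $N$ it follows that
$$\|R\|\ge\tfrac a2\big(cN^{1-d}-N^{-d}\big)>\epsilon_N\qquad\text{on }\mathcal U .$$

*Step 3: the iterates follow the valley of $f$.* Start at a point $X_0$ with $s=1$ and $z=0$, so that $f(X_0)=0$. By (5.1) and the bound on the oscillation of $E$,
$$\sum_k\|X_{k+1}-X_k\|^\nu\le CN^{-9},\qquad\text{and hence}\qquad\|X_{k+1}-X_k\|\le CN^{-3}.\tag{5.2}$$
Suppose that $X_k\in\mathcal U$ and $t_1(X_k)\ge-2$. Monotonicity of the energy gives $f(X_k)\le2N^{-d}$. For large $N$ this implies, at $X_k$,
$$|s-1|\le0.05,\qquad|\Im z_i|\le0.05,\qquad|e_i|\le0.06,\qquad|t_i|\le2.\tag{5.3}$$
So $X_k$ is at distance at least $c$ from $\mathcal M\setminus\mathcal U$. By (5.2), $X_{k+1}\in\mathcal U$, and each $t_i$ changes by at most $C\|X_{k+1}-X_k\|\le CN^{-3}$.

Let $T$ be the first index with $t_1(X_T)<-1$. By induction, $X_k\in\mathcal U$ and (5.3) holds for all $k\le T$. Step 2 gives $\mathcal N(\epsilon_N)\ge T$, so we may assume that $T$ is finite.

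*Step 4: the valley is long.* Interpolate the points $(t_1,\dots,t_d)(X_k)$, $0\le k\le T$, piecewise linearly. Along this path,
$$|t_{i+1}-\sin(Nt_i)|\le0.06+CN^{-2}\le\tfrac14 .$$
Consider a time interval in which $t_i$ changes by at least 1. During it, $\sin(Nt_i)$ takes the values $\pm1$ alternately at least $N/\pi-1$ times. The interval thus contains at least $N/4$ nonoverlapping subintervals in each of which $t_{i+1}$ changes by at least 1.

Since $t_1$ changes by more than 1, the total variation of $t_d$ is at least $(N/4)^{d-1}$. Hölder's inequality and (5.2) now give
$$cN^{d-1}\le\sum_{k<T}\|X_{k+1}-X_k\|\le CT^{(\nu-1)/\nu}.$$
As $\epsilon_N=N^{-d-19}$, we conclude that
$$\mathcal N(\epsilon_N)\ge c\,\epsilon_N^{-\frac{\nu}{\nu-1}\cdot\frac{d-1}{d+19}}.$$
Choosing $d$ large proves the bound. The last assertion follows from Lemma 4.2(ii). ∎

## 6. Conclusions.

Under Assumption 4.1, the adaptive regularized SCF method with the subproblem test (3.1) and a positive lower bound on $\tau_k$ has an iteration bound that does not deteriorate under refinement. The exponent is $\nu/(\nu-1)$ in general. It drops to $1/(\nu-1)+\delta$ under the additional smoothness and volume conditions of Assumption 4.6. The examples show that the second exponent is sharp up to $\delta$, and that for Dirac exchange with $\nu\le8/3$ the first is sharp when the density may approach zero.

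The instances in Theorem 5.3 use specially designed quadrature rules. We do not know whether the exponent $8/5$ is attained by planewave discretizations of a physical system. The cost of the inner iterations, and the use of inexact Hessians with $\nu>2$, also remain outside the present analysis.
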